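# DISTANCE-k COLORING IN BOUNDED DEGREE: THE SEQUENTIAL ALGORITHM IS OPTIMAL UP TO A CONSTANT FACTOR UNLESS P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McCormick proved that distance-$k$ graph coloring is NP-Complete for every fixed $k\ge2$. We determine how well it can be approximated on graphs of bounded degree, up to a factor depending only on $k$. For each $k\ge2$ there is a $c_k>0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to distinguish graphs of maximum degree at most $\Delta$ that have a distance-$k$ coloring with $\Delta^{\lfloor k/2\rfloor}$ colors from those that need $c_k\Delta^k$ colors. The reduction is deterministic. Hence, unless P = NP, the best polynomial-time approximation ratio is $\Theta_k(\Delta^{\lceil k/2\rceil})$, and the sequential algorithm attains it. In particular, for large fixed $\Delta$, it is NP-hard to tell whether a Hessian with at most $\Delta+1$ non-zeros per row has a non-overlapping direct cover with $\Delta+1$ groups or needs $\Omega(\Delta^2)$ groups.

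## 1. Introduction

A sparse Hessian can be estimated from few gradient differences by grouping its columns. If no two columns of a group have a possible non-zero in the same row, one difference estimates the whole group. A partition into such groups is a **non-overlapping direct cover**. For example, the pattern

$$\begin{pmatrix}1&1&0&0\\1&1&1&0\\0&1&1&1\\0&0&1&1\end{pmatrix}$$

has the cover $\{\{1,4\},\{2\},\{3\}\}$.

Read a symmetric pattern with non-zero diagonal as a graph. Two columns may then share a group exactly when their vertices are more than two edges apart. More generally, a **distance-$k$ coloring** gives different colors to distinct vertices at distance at most $k$. Let $\chi_k(G)$ be the least number of colors in such a coloring of $G$.

McCormick (1981) proved that distance-$k$ coloring is NP-Complete for each fixed $k\ge2$. He also showed that a graph of maximum degree $\Delta$ has $\chi_2\ge\Delta+1$, and that the sequential algorithm uses at most $\Delta^2+1$ colors. He asked whether a provably better heuristic exists.

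Later work strengthened his theorem in two directions. Sharp (2007) determined the fixed numbers of colors for which the exact problem is NP-Complete. Agnarsson, Greenlaw and Halldórsson (2000) proved hardness of approximation within $n^{1/2-\epsilon}$ on $n$-vertex graphs; see also Chalermsook, Laekhanukit and Nanongkai (2014). In these approximation results the degree grows with $n$, and a polynomial factor is lost.

On the extremal side, Sadhukhan and Sahoo (2026) showed that $\chi_k(G)$ can be quadratic in the clique number of the $k$-th power of $G$. This shows that cliques give a weak lower bound, but does not exclude better algorithms. For ordinary coloring, large gaps between constant numbers of colors were proved by Khot (2001) and Huang (2013), and arbitrarily large ones in a preprint of OpenAI (2026). Arbitrarily large gaps cannot occur for $k\ge2$, where the sequential algorithm uses at most $\chi_k^3$ colors.

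We prove that, for each $k\ge2$ and every sufficiently large fixed $\Delta$, it is NP-hard to distinguish

$$\chi_k(G)\le\Delta^{\lfloor k/2\rfloor}\qquad\text{from}\qquad\chi_k(G)\ge c_k\Delta^k$$

on graphs of maximum degree at most $\Delta$. This matches the guarantee of the sequential algorithm up to a constant, with no loss of a factor $\Delta^\epsilon$ or even $\log\Delta$. We know of no earlier result of this precision for any $k\ge2$.

Section 2 describes the problem from which we reduce, and Section 3 gives the reduction and the main theorem. Section 4 compares the result with the sequential algorithm, and Section 5 lists some open questions. Appendix 1 proves that the starting problem is hard. The only hardness result we assume is the standard one for Label Cover, which is stated there.

## 2. Linear Constraint Systems

Write $[n]=\{1,\dots,n\}$. Fix $k\ge2$ and put

$$t=\lfloor k/2\rfloor,\qquad m=4(k+1),\qquad K=m^2,\qquad\rho=8mk+4.$$

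Throughout, $p$ is a prime that is sufficiently large in terms of $k$, and $F$ is the field of integers modulo $p$. Let $a$ be a positive multiple of $p^{2m}$ with $a\le(2p)^{2m}$, and put $b=\frac{p-1}{2p}a^{k-t}$. Then $p^2$ divides $b$, and

$$a^{k-t}/3\le b\le(2p)^{2mk}.\tag{1}$$

All these numbers are constants of the reduction.

Let $C$ be the space of $m\times m$ matrices over $F$ of the form $(\lambda_i+\lambda'_j)_{i,j}$. It has $p^{2m-1}$ elements. In a **system**, the variables take values in $F$, and each variable belongs to one of the $K$ **positions** $(i,j)$. A constraint $e$ names one variable of each position and a coset $C_e$ of $C$. It is satisfied when the matrix of values of its variables lies in $C_e$. Constraints may be repeated. The system is **$M$-regular** if every variable occurs in exactly $M$ constraints.

We distinguish two kinds of systems.

(1) **Coverable systems:** there are $K+1$ assignments such that every constraint is satisfied by at least one of them.

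(2) **Frustrated systems:** no assignment satisfies more than a fraction $2p^{2m-1-K}$ of the constraints.

**Lemma 1.** There is a constant $M=M(k,p)$ such that it is NP-hard to distinguish coverable $M$-regular systems from frustrated ones.

The proof is in Appendix 1. It is essential that the number $K+1$ of assignments does not grow with $p$. By repeating each constraint $b$ times, we may assume that $b$ divides $M$.

The number $M$ is much larger than the degree we can afford, so we will compare the occurrences of a variable only within small groups. Sparsification of this kind goes back to Trevisan (2001). Large alphabets were used to avoid logarithmic losses in it by Lee, Svensson and Thiery (2025), for set packing.

Consider $2\rho$ partitions of $[M]$ into **groups** of size $b$, with each group divided into $p^2$ equal **cells**. A **piece** is a group or a cell, together with the index of its partition.

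**Lemma 2.** The partitions and cells can be chosen with the following property. For every family of $n\ge1$ pieces whose sizes sum to at most $M/\sqrt p$, fewer than $n$ elements lie in pieces of the family from $\rho$ or more different partitions.

**Proof.** Take $2\rho$ independent uniformly random orderings of $[M]$, and cut each into consecutive groups and cells. There are at most $4\rho M$ pieces. A failure is witnessed by $n$ pieces, $n$ elements, and a set of $\rho$ partitions for each element. The number of possible witnesses is at most

$$(12\rho M/n)^n\,(3M/n)^n\,4^{\rho n}.$$

In each ordering, the chosen pieces occupy at most a fraction $\theta=\min(nb/M,\,p^{-1/2})$ of the places. Any $h$ given elements all fall in those places with probability at most $\theta^h$. Hence a witness occurs with probability at most $\theta^{\rho n}$.

Since $\theta^\rho\le(nb/M)^2p^{-(\rho-2)/2}$, the probability of failure is at most

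$$\sum_{n\ge1}\left(36\rho\,4^\rho\,b^2\,p^{-4mk-1}\right)^n.$$

By (1), this is less than 1 when $p$ is large. $\square$

Since $M$ is a constant, such partitions can be found by exhaustive search.

## 3. Encoding Systems as Graphs; NP-Hardness

We build a graph $G_k(P)$ from an $M$-regular system $P$ with $N$ constraints. Its main vertices represent ways of satisfying a constraint, as in Feige, Goldwasser, Lovász, Safra and Szegedy (1996). We color them using several assignments, following the idea of Feige and Kilian (1998). The difficulty is to bring inconsistent vertices within distance $k$ of one another while the connecting vertices need only $O(a^t)$ colors.

For odd $k$ we need an auxiliary structure. Given a set $\Xi$ of binary words of length $8p$, call $(\xi,i)\in\Xi\times[8p]$ a **port** of $\xi$, and call $(i,\xi_i)$ its **mark**. There are at most $16p$ marks, and the ports of one word have distinct marks.

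**Lemma 3.** There are a set $\Xi$ of $p^2$ words and a symmetric relation on its ports, called linking, such that:

(a) any two distinct words have a pair of linked ports;

(b) at most $8p$ ports are linked to any one port, and they have distinct marks;

(c) a port linked to a port of $\xi$ has a mark different from that of every port of $\xi$.

**Proof.** By Hoeffding's inequality, two random words differ in fewer than $2p$ places with probability at most $\exp(-p)$. So for large $p$ there are $p^2$ words that differ pairwise in at least $2p$ places.

Process the pairs $\{\xi,\xi'\}$ in turn, linking some $(\xi,i)$ to some $(\xi',i')$, where the words differ at both $i$ and $i'$. Record $(i,i')$ at $\xi$ and $(i',i)$ at $\xi'$. There are at least $4p^2$ choices, and fewer than $2p^2$ of them would repeat a record at either word. Make a choice that repeats none. Then (a) and (c) hold by construction. The ports linked to a given port have distinct second entries, which gives (b). $\square$

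**The gadget.** The gadget has levels $0,1,\dots,k$. Edges join consecutive levels, and **step $i$** consists of the edges between levels $i-1$ and $i$. A vertex is any choice of the three components below, with the second omitted when $k$ is even. Vertices on consecutive levels are adjacent when all their components are compatible.

*First component.* Let $X=\{0,1,\dots,(p-3)/2\}$. On levels $t$ and $k-t$ this component is a **line** $(u,s)\in F^2$, with **slope** $s$. On all other levels it is a pair $(y,x)\in F\times X$. Compatibility means

$$u+sy=2x\ \text{ at step }t,\qquad u+sy=2x+1\ \text{ at step }k+1-t,\tag{2}$$

and equality at every other step. The elements $2x$ and $2x+1$, for $x\in X$, are all distinct in $F$.

*Second component ($k$ odd).* This is a word of $\Xi$ on levels $0$ and $k$, and a port on the other levels. At steps $1$ and $k$, a word is compatible with its own ports. At step $t+1$, linked ports are compatible. Every other step requires equality.

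*Third component.* This is a butterfly network. Put $l_i=a/p^{n_i}$, where $n_i$ is the number of occurrences of $i$ in the list

$$(t,\,t+1)\ \text{ for even }k,\qquad(t,\,t+1,\,t+2,\,k)\ \text{ for odd }k.$$

Put $r_i=l_{k+1-i}$, and note that $r_i=l_i$ for $1<i<k$. On level $j$ the component is a vector

$$w\in[r_1]\times\dots\times[r_j]\times[l_{j+1}]\times\dots\times[l_k].$$

At step $i$, two vectors are compatible if they agree outside coordinate $i$.

Reversing the levels and the coordinates of $w$ gives the same gadget, except that $2x$ and $2x+1$ are exchanged in (2). We use this symmetry freely.

When a step is taken in either direction, the first component offers at most $p$ choices and the second at most $8p$. For each component that can offer more than one choice, the range of the new coordinate of $w$ has been divided by $p$. So every vertex has at most $8a$ neighbors on each adjacent level.

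An **address** is a triple $(x,\xi,\omega)$ with $x\in X$, $\xi\in\Xi$ and $\omega\in[l_{t+1}]\times\dots\times[l_k]$, where again $\xi$ is omitted for even $k$. For either parity there are exactly $b$ addresses.

An address and a value $y\in F$ determine two **blocks** of vertices, both with first component $(y,x)$ and second component $\xi$:

- the vertices on level $0$ with $(w_{t+1},\dots,w_k)=\omega$;
- the vertices on level $k$ with $(w_{k-t},\dots,w_1)=\omega$.

Each block has $l_1\cdots l_t=a^t/p$ vertices.

**The graph $G_k(P)$.** For each constraint $e$, create a **cloud** of $a^t$ **terminals**

$$(e,z,\iota),\qquad z\in C_e,\quad\iota\in[a^t/p^{2m-1}].$$

Such a terminal gives each variable of $e$ the value specified by $z$. Since $C$ contains the all-ones matrix, each variable of $e$ is given each value by exactly $a^t/p$ terminals of the cloud.

For each variable $v$, apply the partitions of Lemma 2 to the $M$ constraints containing $v$. Take a new copy of the gadget for every resulting group, and assign the $b$ addresses bijectively to the constraints of the group. For odd $k$, do this so that two constraints have the same $\xi$ exactly when they lie in the same cell.

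For each constraint $e$ of the group and each $y\in F$, take the terminals of $e$ that give $v$ the value $y$. Identify them bijectively with each of the two blocks determined by $y$ and the address of $e$. Thus each such terminal plays the role of one vertex on level $0$ and one on level $k$. The vertices on levels $1,\dots,k-1$ are called **inner** vertices.

The **type** of a gadget consists of the position of its variable and the index of its partition. There are $2\rho K$ types, and every cloud is attached to exactly one gadget of each type. Hence

$$G_k(P)\text{ has maximum degree at most }32\rho Ka.\tag{3}$$

No two terminals are adjacent. The next three propositions describe the distances in this graph and their effect on colorings.

**Proposition 1.**

(a) Any two terminals of one cloud are within distance $k$.

(b) Suppose two terminals attached to a gadget give its variable different values. If $k$ is odd, suppose also that their constraints lie in different cells. Then they are within distance $k$.

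(c) If terminals of different clouds are within distance $k$, then their distance is at least $2t$, and they give different values to a common variable.

**Proof.** (a) Let the cloud have address $(x,\xi,\omega)$ in some gadget. Take a vertex on level $t$ with line $(2x,0)$, a port of $\xi$, and $(w_{t+1},\dots,w_k)=\omega$. It is within distance $t$ of every terminal of the cloud.

(b) View one terminal on level $0$, with first component $(y,x)$, and the other on level $k$, with first component $(y',x')$. Since $y\ne y'$, there is a line with $u+sy=2x$ and $u+sy'=2x'+1$. For odd $k$, Lemma 3(a) supplies linked ports of the two words. Changing coordinate $i$ of $w$ to its final value at step $i$ completes a walk of length $k$ between the terminals.

(c) Cut a shortest path at its terminals. Each part lies in one gadget and has length at least 2, and some part joins different clouds. It suffices to show that this part has length at least $2t$ and that its ends have different values $y,y'$. It is then the whole path, because $2t+2>k$.

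If the part runs from level $0$ to level $k$, it has length $k$ and uses a single line. Equation (2) gives $y\ne y'$.

Otherwise we may assume that both ends are on level $0$. The part cannot rise above level $t$, so the two addresses have the same $\xi$ and $\omega$. They must therefore have $x\ne x'$. This forces the part to reach level $t$, which it can do only once. The line there satisfies $u+sy=2x$ and $u+sy'=2x'$, so again $y\ne y'$. $\square$

**Proposition 2.** For every $P$, the inner vertices can be colored with $320k^3\rho Ka^t$ colors so that any two within distance $k$ in $G_k(P)$ get different colors.

**Proof.** Give each inner vertex a **tag**. Its first entry is $y$ if the first component is $(y,x)$, and $s$ if it is a line $(u,s)$. When $k=3$, use $s+w_2\bmod p$ in place of $s$. For odd $k$, the tag has the mark of the port as a second entry.

Put $B=a^t/p$ for even $k$ and $B=a^t/p^2$ for odd $k$. There are at most $16a^t/B$ tags. Classify the inner vertices by gadget type, level and tag. We claim that each vertex $Z$ has at most $9k^2B$ vertices $Z'$ of its own class within distance $k$. Each class can then be colored greedily from its own palette of $10k^2B$ colors, for a total of at most

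$$2\rho K\cdot k\cdot(16a^t/B)\cdot10k^2B=320k^3\rho Ka^t.$$

By symmetry, let the level of $Z$ be $j$, with $1\le j\le t$. We use the following consequence of (2).

$(*)$ Two pairs with the same $y$ that are compatible with one line at the same step are equal. Two lines with the same slope that are compatible with one pair at the same step are equal.

Consider a path of length at most $k$ from $Z$ to $Z'$.

**Case 1: The path contains no terminal.** It stays in one gadget. The steps it uses form an interval $J\subseteq\{2,\dots,k-1\}$. Each is used an even number of times, so $|J|\le t$. The vectors of $Z$ and $Z'$ agree outside $J$. There are at most $k^2$ intervals, and we show that each accounts for at most $8B$ vertices $Z'$.

If $|J|<t$, there are at most $a^{t-1}$ choices of vector and $8p^5$ choices of the other components. The product is at most $8B$, since $a\ge p^7$.

Now suppose $|J|=t$. Then every step of $J$ is used exactly twice, and $t+1\in J$.

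For even $k$, the interval also contains $t$. There are $a^t/p^2$ choices of vector and at most $p$ first components with the required tag, so at most $B$ choices in all.

For odd $k$, the ports of $Z$ and $Z'$ are linked to a common port. They have the same mark, so they are equal by Lemma 3(b). Three possibilities remain, and each gives at most $B$ choices.

- If $J$ contains both $t$ and $t+2$, there are $a^t/p^3$ choices of vector and at most $p$ of first component.
- If $J$ contains exactly one of them, there are $a^t/p^2$ choices of vector, and $(*)$ determines the first component.
- If $J$ contains neither, then $k=3$ and $J=\{2\}$. The line does not change, so the tag determines $w_2$ modulo $p$. This leaves $a/p^2$ choices.

**Case 2: The path contains a terminal.** Its first and last terminals are at distance at most $k-2<2t$. By Proposition 1(c) they belong to one cloud. Since the gadgets of $Z$ and $Z'$ have the same type, they are the same gadget. Let $(x,\xi,\omega)$ be the address of the cloud there.

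Consider the segment from $Z$ to the first terminal and the segment from $Z'$ back to the last terminal. Each ends on level $0$ or level $k$. If their total length is at least $2t$, the two terminals coincide, because terminals are not adjacent.

*(i) Both segments end on level $0$.* Neither rises above level $t$. So $Z$ and $Z'$ both have $(w_{t+1},\dots,w_k)=\omega$. For odd $k$ both have ports of $\xi$, and these are equal because their marks agree.

Their first components are equal too. If level $t$ is not reached, both have the entry $x$, and their tags give the same $y$. If level $t$ is reached, the segments have total length $2t$, meet at one terminal, and together use step $t$ exactly twice. Then $(*)$ applies. (For $k=3$ the coordinates $w_2$ agree, so equal tags do give equal slopes.)

Only $w_1,\dots,w_t$ remain to be chosen, which gives $B$ choices.

*(ii) Both segments end on level $k$.* Then $2(k-j)\le k$, so $k$ is even and $j=t$. By symmetry with (i), there are at most $B$ choices.

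*(iii) One segment ends on level $0$ and the other on level $k$.* Their lengths must be exactly $j$ and $k-j$. So both are monotone in level, and they end at the same terminal.

For odd $k$, one of $Z,Z'$ then has a port of $\xi$, and the other has a port linked to a port of $\xi$. Their marks differ by Lemma 3(c), so this cannot occur.

For even $k$ and $j<t$, the segment to level $0$ shows that the value of the terminal equals the common tag. The segment to level $k$ passes through a line, so by (2) this value differs from the tag. This cannot occur either.

Finally, let $k$ be even and $j=t$. Suppose that $Z$, with line $(u,s)$, is the vertex joined to level $0$. By (2), the line of $Z'$ is $(u+1,s)$. The last $t$ coordinates of $Z$ equal $\omega$, and so determine the first $t$ coordinates of $Z'$. This leaves $B$ choices. There are $B$ more when $Z$ is the vertex joined to level $k$.

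Altogether there are at most $(8k^2+4)B\le9k^2B$ choices of $Z'$, as claimed. $\square$

**Proposition 3.** If $P$ is frustrated, a set of terminals at pairwise distances greater than $k$ has at most $(2\rho K+1)N/b$ elements.

**Proof.** By Proposition 1(a), the set has at most one terminal in each cloud. Regard it as a set $S$ of constraints, each supplied with satisfying values for its variables.

Fix a variable $v$, and consider those of its groups that meet $S$. Call such a group **pure** if its members in $S$ all give $v$ the same value, and **mixed** otherwise.

For even $k$, Proposition 1(b) shows that there are no mixed groups. For odd $k$, it shows that two members of $S$ in a group that give different values lie in the same cell. Any third member disagrees with at least one of those two. Hence all members of $S$ in a mixed group lie in a single cell.

These cells, one for each mixed group, have total size at most $2\rho M/p^2\le M/\sqrt p$. By Lemma 2, the number of members of $S$ lying in $\rho$ or more mixed groups is at most the number of mixed groups. Every other member of $S$ containing $v$ lies in at least $\rho$ pure groups.

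Call a value $y$ **heavy** for $v$ if the pure groups with value $y$ have total size greater than $M/\sqrt p$. There are at most $2\rho\sqrt p$ heavy values. If $y$ is not heavy, Lemma 2 applies to the pure groups with value $y$: the number of constraints lying in $\rho$ or more of them is at most the number of those groups.

The variable $v$ has $2\rho M/b$ groups in all. So at most $2\rho M/b$ members of $S$ give it a value that is not heavy. There are $KN/M$ variables. After discarding at most $2\rho KN/b$ members of $S$, we are therefore left with a set $S'$ that uses only heavy values.

Give each variable an independent, uniformly random heavy value, or an arbitrary value if it has none. Each constraint of $S'$ is satisfied with probability at least $(2\rho\sqrt p)^{-K}$. Since $P$ is frustrated and $K/2=2m(k+1)$,

$$|S'|\le2(2\rho)^Kp^{2m-1-K/2}N=2(2\rho)^Kp^{-2mk-1}N.$$

By (1), this is at most $N/b$ when $p$ is large. $\square$

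The main theorem now follows.

**Theorem 1.** For every $k\ge2$ there are constants $c_k>0$ and $\Delta_k$ with the following property. For every fixed integer $\Delta\ge\Delta_k$, it is NP-hard to distinguish, among graphs $G$ of maximum degree at most $\Delta$,

$$\chi_k(G)\le\Delta^{\lfloor k/2\rfloor}\qquad\text{from}\qquad\chi_k(G)\ge c_k\Delta^k.$$

For even $k$, this holds even for bipartite graphs.

**Proof.** Put $D=400k^3\rho K$. By Bertrand's postulate, there is a prime $p$ with

$$p^{2m}\le\Delta/D\le(2p)^{2m},$$

and $p$ is as large as required once $\Delta_k$ is large. Let $a$ be the largest multiple of $p^{2m}$ not exceeding $\Delta/D$. Then $a\ge\Delta/(2D)$.

Given a system $P$ from Lemma 1, construct $G=G_k(P)$. This takes deterministic polynomial time, and the maximum degree is at most $\Delta$ by (3). For even $k$, the parity of the level gives a bipartition.

Suppose that $P$ is covered by the assignments $A_1,\dots,A_{K+1}$. For each constraint $e$, choose an index $\alpha(e)$ such that $A_{\alpha(e)}$ satisfies $e$. Write $A_\alpha|_e$ for the matrix of values that $A_\alpha$ gives the variables of $e$. Color the terminal $(e,z,\iota)$ with

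$$\bigl(\alpha(e),\ z-A_{\alpha(e)}|_e,\ \iota\bigr).$$

The middle entry lies in $C$, so at most $(K+1)a^t$ colors are used.

Distinct terminals of one cloud get different colors. Two terminals of the same color give the same value to any common variable, because that variable has the same position in both constraints. By Proposition 1(c), terminals of the same color are more than $k$ apart. Color the inner vertices with new colors, using Proposition 2. Then

$$\chi_k(G)\le(K+1+320k^3\rho K)a^t\le Da^t\le\Delta^t.$$

Suppose instead that $P$ is frustrated. There are $Na^t$ terminals, so Proposition 3 and (1) give

$$\chi_k(G)\ge\frac{a^tb}{2\rho K+1}\ge\frac{a^k}{6\rho K+3}\ge(2D)^{-k-1}\Delta^k.$$

The theorem follows from Lemma 1, with $c_k=(2D)^{-k-1}$. $\square$

## 4. Heuristics for Distance-k Colorings and Direct Covers

The **sequential algorithm** visits the vertices in any order and gives each the least color not yet used within distance $k$. For $k=2$ it is the method of Curtis, Powell and Reid (1974), as analyzed by McCormick. Let $c^S(G)$ be the number of colors it uses. The following bounds are standard; compare Theorem 12 of Nešetřil, Ossona de Mendez, Pilipczuk and Zhu (2020).

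**Theorem 2.** Let $k\ge2$, and let $G$ have maximum degree at most $\Delta$. Then

$$c^S(G)\le\bigl(\Delta^{\lceil k/2\rceil}+1\bigr)\chi_k(G).$$

Also, $c^S(G)\le\chi_k(G)^2$ for even $k$, and $c^S(G)\le\chi_k(G)^3$ for odd $k$.

**Proof.** Let $V_j$ be the largest number of vertices in a ball of radius $j$. Then $V_{i+j}\le V_iV_j$ and $V_j\le\Delta^j+1$. The vertices of a ball of radius $t$ need distinct colors, so $V_t\le\chi_k(G)$. Therefore

$$c^S(G)\le V_k\le V_{k-t}\,\chi_k(G).$$

This gives the first bound. The others follow because $V_{k-t}=V_t$ for even $k$, and $V_{k-t}\le V_t^2$ for odd $k$. $\square$

Theorem 1 supplies matching lower bounds.

**Corollary 1.** Suppose P $\ne$ NP, and fix $k\ge2$. For all sufficiently large fixed $\Delta$, the best approximation ratio achievable in polynomial time for distance-$k$ coloring on graphs of maximum degree at most $\Delta$ lies between $c_k\Delta^{\lceil k/2\rceil}$ and $\Delta^{\lceil k/2\rceil}+1$.

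**Proof.** The upper bound is Theorem 2. An algorithm with ratio below the lower bound would separate the two cases of Theorem 1. $\square$

**Corollary 2.** Let $k\ge2$ be even or equal to 3, and put $d=2$ or $d=3$ respectively. For every sufficiently large fixed $q$, it is NP-hard to distinguish $\chi_k(G)\le q$ from $\chi_k(G)\ge2^{-k}c_kq^d$. In the first case the sequential algorithm uses at most $q^d$ colors.

**Proof.** Apply Theorem 1 with $\Delta=\lfloor q^{1/t}\rfloor\ge q^{1/t}/2$, noting that $k/t=d$. The last assertion is Theorem 2. $\square$

**Corollary 3.** Let $\Delta$ be fixed and sufficiently large. Consider symmetric sparsity patterns with non-zero diagonal whose fullest row has $\Delta+1$ non-zeros. It is NP-hard to distinguish those with a non-overlapping direct cover of size $\Delta+1$ from those whose non-overlapping direct covers all have size at least $c_2\Delta^2$.

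**Proof.** Add a disjoint star with $\Delta$ leaves to the graph of Theorem 1 for $k=2$, and take the corresponding pattern. $\square$

## 5. Conclusions and Further Questions

When worst-case performance is measured in terms of the maximum degree, McCormick's request for a better heuristic has a negative answer up to constant factors, unless P = NP. This remains so for patterns that meet his lower bound of $\Delta+1$ groups.

Several questions remain. Our constants $c_k$ are very small, and we have not tried to optimize them. What is the largest possible value of $c_2$? For odd $k\ge5$, Theorem 1 is tight in terms of the degree, but we have not proved an analogue of Corollary 2 that is tight in terms of the number of colors alone.

Finally, our graphs have many short cycles. Alon and Mohar (2002) showed that graphs of girth at least 7 have $\chi_2=O(\Delta^2/\log\Delta)$. Is it NP-hard to distinguish $O(\Delta)$ from $\Omega(\Delta^2/\log\Delta)$ on that class?

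## Appendix 1. Hardness of Linear Constraint Systems

We use the following standard consequence of the PCP theorem (Arora and Safra (1998); Arora, Lund, Motwani, Sudan and Szegedy (1998)) and parallel repetition (Raz (1998)), applied to the regular instances of Feige (1998).

**Label Cover Theorem.** For every $\delta>0$ there are finite sets $L,R$ and positive integers $d_U,d_W$ for which the following problem is NP-hard. The input is a bipartite graph with sides $U,W$, in which all degrees are $d_U$ on $U$ and $d_W$ on $W$, together with a map $\pi_{uw}:R\to L$ for each edge. A labeling $l_u\in L$, $r_w\in R$ satisfies the edge $uw$ if $\pi_{uw}(r_w)=l_u$. One must distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than a fraction $\delta$ of the edges.

Our constraints are a form of the graph test of Samorodnitsky and Trevisan (2000), which Engebretsen (2004) extended to larger domains. The analysis follows Håstad and Wigderson (2003). Appending an index to the labels, so as to obtain several assignments, is an idea of Khot (2001). Covering all constraints by few assignments was studied by Guruswami, Håstad and Sudan (2002) and by Dinur and Kol (2013). We combine these ideas with noise that disturbs only one index for each label.

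**Proof of Lemma 1.** Put $T=K+1$ and $\epsilon=p^{-K}$, and take a Label Cover instance with $\delta=\epsilon^2/(2T)$. Let $L^+=L\times[T]$ and $R^+=R\times[T]$. Extend each map by $\pi(r,\alpha)=(\pi(r),\alpha)$, and fix an element $o\in R^+$.

The variables of position $(i,j)$ are the tuples $(i,j,w,h)$ with $w\in W$, $h\in F^{R^+}$ and $h(o)=0$. An assignment is then the same thing as a family of functions $A_{ijw}:F^{R^+}\to F$ satisfying

$$A_{ijw}(h+\lambda\mathbf 1)=A_{ijw}(h)+\lambda\qquad(\lambda\in F).\tag{4}$$

Each value $A_{ijw}(h)$ is a variable plus a known constant.

Make the following uniform choices, independently given $u$.

1. Choose $u\in U$ and neighbors $w_1,\dots,w_m$ of $u$.
2. Choose $f_1,\dots,f_m\in F^{L^+}$ and $g_1,\dots,g_m\in F^{R^+}$.
3. For each position $(i,j)$ and each $r\in R$, choose one index $\alpha\in[T]$ and a value $\mu_{ij}(r,\alpha)\in F$. Set all other entries of $\mu_{ij}\in F^{R^+}$ to zero.

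For every outcome, include the constraint $Y\in C$, where

$$Y_{ij}=A_{ijw_j}\bigl(f_i\circ\pi_{uw_j}+g_j+\mu_{ij}\bigr).$$

The number of constraints is a constant multiple of $|W|$. In each position, $w_j$ and the argument of $A_{ijw_j}$ are uniform and independent. The system is therefore $M$-regular for a constant $M$.

Suppose that a labeling satisfies all edges. For each $\alpha\in[T]$, take the assignment $A_{ijw}(h)=h(r_w,\alpha)$, which obeys (4). In a given constraint, each of the $K$ positions has at most one index $\alpha$ with $\mu_{ij}(r_{w_j},\alpha)\ne0$. Some $\alpha$ avoids all of these, and for that assignment

$$Y_{ij}=f_i(l_u,\alpha)+g_j(r_{w_j},\alpha).$$

Thus $Y\in C$, and the system is coverable.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and fix any assignment. Let $\psi$ be a non-trivial additive character of $F$. We claim that

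$$\bigl|\mathbb E\,\psi(\langle c,Y\rangle)\bigr|<\epsilon\quad\text{for every non-zero }c\in F^{m\times m}.\tag{5}$$

Averaging over $c\in C^\perp$ then gives $\Pr[Y\in C]\le p^{2m-1-K}+\epsilon$, so the system is frustrated.

Suppose that (5) fails for some $c$. After renumbering rows and columns, we may assume $c_{11}\ne0$. For each $u$, fix all choices other than $w_1,f_1,g_1,\mu_{11}$ so as to maximize the modulus of the conditional expectation.

The entries $Y_{1j}$ with $j>1$ now depend only on $u$ and $f_1$. The entries $Y_{ij}$ with $i>1$ depend only on $u$, $w_1$ and $g_1$. Dropping the subscripts, we obtain functions $\Phi_u$ and $\Psi_{uw}$ of modulus 1 such that

$$\epsilon\le\mathbb E_{uw}\Bigl|\mathbb E_{f,g,\mu}\,\Phi_u(f)\,\Psi_{uw}(g)\,\Theta_w(f\circ\pi+g+\mu)\Bigr|.\tag{6}$$

Here $uw$ is a uniform edge, $\pi=\pi_{uw}$, and $\Theta_w(h)=\psi(c_{11}A_{11w}(h))$.

Write $\Theta_w(h)=\sum_\beta\widehat\Theta_w(\beta)\psi(\langle\beta,h\rangle)$, and expand the other two functions in the same way. The **support** of $\beta$ is the set of labels $r$ with $\beta(r,\cdot)\ne0$, and $|\beta|$ denotes its size. Supports of vectors in $F^{L^+}$ are defined likewise. Put $(\pi\beta)(l,\alpha)=\sum_{r:\pi(r)=l}\beta(r,\alpha)$. The inner expectation in (6) equals

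$$\sum_\beta\widehat\Theta_w(\beta)\,\widehat\Phi_u(-\pi\beta)\,\widehat\Psi_{uw}(-\beta)\ \mathbb E_\mu\,\psi(\langle\beta,\mu\rangle).$$

The last factor is the product, over $r\in R$, of the fraction of indices $\alpha$ with $\beta(r,\alpha)=0$. It lies between $0$ and $(1-1/T)^{|\beta|}$. The Cauchy–Schwarz inequality and Parseval's identity for $\Psi_{uw}$ now give

$$\epsilon^2\le\mathbb E_{uw}\sum_\beta|\widehat\Theta_w(\beta)|^2\,|\widehat\Phi_u(-\pi\beta)|^2\,(1-1/T)^{2|\beta|}.\tag{7}$$

By (4), $\widehat\Theta_w(\beta)$ vanishes unless the entries of $\beta$ sum to $c_{11}$. Every non-zero term of (7) therefore has $\beta\ne0$ and $\pi\beta\ne0$.

Define a random labeling, independently at each vertex. A vertex $w$ draws $\beta$ with probability $|\widehat\Theta_w(\beta)|^2$ and takes a uniform label from its support. A vertex $u$ draws $\gamma$ with probability $|\widehat\Phi_u(\gamma)|^2$ and takes any label from its support, or an arbitrary label if $\gamma=0$.

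When $\gamma=-\pi\beta$, the label of $u$ has a preimage in the support of $\beta$. The edge is then satisfied with probability at least

$$1/|\beta|\ge(1-1/T)^{2|\beta|}/T.$$

By (7), the expected fraction of satisfied edges is at least $\epsilon^2/T>\delta$. This contradiction proves (5), and with it the lemma. $\square$
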